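# String yields of regular multi-dimensional tree languages: No number of dimensions suffices for MIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The string yields of regular multi-dimensional tree languages, in the sense of Rogers, form Weir's control language hierarchy. We prove that no level of this hierarchy contains MIX, the language of all strings with equally many occurrences of each of three letters. This was known for the first two levels, the context-free and the tree adjoining languages. The failure is robust: for each level there is a constant $\varepsilon>0$ such that every superset of MIX on that level contains infinitely many strings in which two letter counts differ by at least $\varepsilon$ times the length. Conversely, the error can be made to decrease exponentially with the level. It follows that learners whose hypotheses are multi-dimensional tree automata, read through Rogers' yield, miss a 2-multiple context-free language whatever dimension they use. The proof passes from derivations to plane curves and uses a Koch curve of strictly increasing local dimension.

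**Keywords:** Multi-dimensional trees, control languages, MIX, free word order, regular inference

## 1 Introduction

### 1.1 Learning string languages through trees

A regular tree language can be inferred from suitable queries or samples by reconstructing its Myhill-Nerode classes. Kasprzik [1, 2] has shown that the classical algorithms for this task carry over to the multi-dimensional trees of Rogers [3, 4], for any fixed dimension. The purpose of the extension is to learn string languages. A multi-dimensional tree describes the derivation of a string, its *yield*, and so an automaton for such trees serves as a grammar.

Two dimensions give the context-free languages, and three give the tree adjoining languages. In general, dimension $k+1$ gives level $k$ of Weir's control language hierarchy [5]. The learning algorithm is essentially the same on all levels, and each level is strictly larger than the previous one. The scope of the whole approach is therefore the union of the hierarchy.

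The discussion in [1] names a second route beyond context-freeness, the inference of multiple context-free grammars [6]. We ask whether a sufficient number of dimensions can replace that route, and in particular whether it can accommodate free word order.

### 1.2 Why MIX?

Word order variation is a standard reason for going beyond tree adjoining grammars, and Rogers [7] has applied multi-dimensional grammars to it. Its extreme case, and the usual test for a formalism, is Bach's language [8]
$$\mathrm{MIX}:=\{w\in\{\mathtt a,\mathtt b,\mathtt c\}^*\mid |w|_{\mathtt a}=|w|_{\mathtt b}=|w|_{\mathtt c}\},$$
which is also a word problem of the group $\mathbb Z^2$.

Joshi [9] conjectured that MIX is not a tree adjoining language. Joshi, Vijay-Shanker and Weir [10] suggested that mildly context-sensitive grammars should perhaps exclude it altogether. For multiple context-free grammars this turned out to be false: Salvati [11] proved that MIX is 2-multiple context-free. Joshi's original conjecture was proved by Kanazawa and Salvati [12]. Their theorem, which excludes level 2, is the closest predecessor of ours. To our knowledge no higher level had been settled.

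Level $k$ is contained in the $2^{k-1}$-multiple context-free languages [13], but by Salvati's theorem this inclusion cannot exclude MIX for any $k\ge2$. Another line of work concerns *well-nested* multiple context-free grammars, for which Yuyama [14] has recently excluded the four-letter analogue of MIX. Such results do not transfer to the hierarchy. For a Dyck language $L$ the hierarchy contains $\{w\#w\mid w\in L\}$ (see the end of Subsection 3.1), and this language is not well-nested [15].

### 1.3 Content of this work

We show that MIX lies on no level of Weir's hierarchy, and hence is not the yield, in Rogers' sense, of any regular multi-dimensional tree language. More strongly, for each level $k$ there is a single string $z_k\in\mathrm{MIX}$ such that a language on that level cannot contain all uniform stretchings of $z_k$ without a relative counting error of at least some $\varepsilon_k>0$ (Theorem 1). The constant does not depend on the grammar. It must depend on the level, since level $2j+1$ contains a superset of MIX with relative error at most $2^{1-j}$ (Theorem 2).

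The proof has three stages.

1. We read strings as walks in the plane. A grammar on level $k$ takes a walk apart in $2k-1$ rounds, each of which either folds the walk or cuts it into nearly closed loops (Subsection 3.1).
2. We pass to the limit of long walks and obtain the same two operations on continuous curves (Subsection 3.2).
3. We define a property of curves, *wildness*, which survives both operations and which constant curves lack (Subsections 3.3–3.5). A wild curve is rougher in some places than in others, so that different parts of it cannot cancel each other completely.

The view of MIX as a set of closed walks is taken from [11, 16]. The observation that the constituents of a grammar for MIX are nearly balanced underlies [12, 14]. Our contribution is the limit argument, together with an invariant that persists through any number of levels.

## 2 Preliminaries

We write tuples in angle brackets and reserve $(a,b)$ for open intervals. We use Weir's hierarchy [5] in the formulation of [17].

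**Definition 1.** A *labeled distinguished grammar* $G$ is a context-free grammar whose rules carry distinct labels, with at most one occurrence of a nonterminal *distinguished* on each right-hand side. A *spine* of a derivation tree is a maximal path of nonterminal nodes that always proceeds to the distinguished child. For a set $K$ of label strings, a derivation tree is *admissible* if the labels along each spine, read downwards, form a string in $K$. Let $L(G,K)$ be the set of terminal strings that have an admissible derivation tree.

The class $\mathcal W_1$ consists of the context-free languages, and $\mathcal W_{k+1}$ consists of all $L(G,K)$ with $K\in\mathcal W_k$.

We use two published facts.

- **(F1)** (Weir [5]) Each $\mathcal W_k$ is a full AFL. In particular it is closed under concatenation, homomorphisms, finite substitutions, inverse homomorphisms, and intersection with regular languages.
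- **(F2)** (Rogers [3, 4]) For $d\ge2$, the string yields of the regular $d$-dimensional tree languages are exactly the languages in $\mathcal W_{d-1}$.

Throughout, "yield" means Rogers' operation, which lowers the dimension step by step using one designated foot in each child structure. We do not treat the more liberal notion of [18]. All proofs are carried out for $\mathcal W_k$, and (F2) only translates the results into statements about trees.

**Definition 2.** The *imbalance* $imb(w)$ of $w\in\{\mathtt a,\mathtt b,\mathtt c\}^*$ is the largest of its three letter counts minus the smallest. The *error* of $L\subseteq\{\mathtt a,\mathtt b,\mathtt c\}^*$ is
$$err(L):=\inf_{n\ge1}\ \sup\{imb(w)/|w|\mid w\in L,\ |w|\ge n\},$$
where $\sup\emptyset:=0$. The *stretching* $w^{[N]}$ is obtained by repeating each letter of $w$ exactly $N$ times. Let SHUF be the set of all $w\in\mathrm{MIX}$ such that $|v|_{\mathtt a}\ge|v|_{\mathtt b}\ge|v|_{\mathtt c}$ for every prefix $v$ of $w$.

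Thus SHUF consists of the interleavings of any number of copies of $\mathtt{abc}$. It is closed under stretching.

We identify the plane with $\mathbb C$. A *curve* is a continuous map $[0,1]\to\mathbb C$. A *gap* of a nonempty compact set $E\subseteq\mathbb R$ is a bounded component of $\mathbb R\setminus E$. "Null" refers to Lebesgue measure, and "monotone" means nondecreasing or nonincreasing. We measure roughness by the classical $p$-variation (see [19]).

**Definition 3.** For a bounded $f:[0,1]\to\mathbb C$, a set $A\subseteq[0,1]$ and $p\ge1$, let
$$V_p(f,A):=\sup\sum_{j=1}^m|f(t_j)-f(t_{j-1})|^p,$$
where the supremum ranges over all finite sequences $t_0<\dots<t_m$ in $A$. Let $\iota(f,A):=\inf\{p\ge1\mid V_p(f,A)<\infty\}$. We omit $A$ if $A=[0,1]$.

If $V_p$ is finite then so is $V_q$ for all $q>p$. We also use the following elementary properties, the first of which follows from Minkowski's inequality.

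- **(V1)** If $V_p(f,A)$ and $V_p(g,A)$ are finite then so is $V_p(f\pm g,A)$.
- **(V2)** If $s:[0,1]\to[0,1]$ is monotone then $V_p(f\circ s,A)=V_p(f,s(A))$.
- **(V3)** If $V_p(f,A\cap[0,t])$ and $V_p(f,A\cap[t,1])$ are finite then so is $V_p(f,A)$.
- **(V4)** For intervals $X_1,\dots,X_m$ with disjoint interiors, $\sum_jV_p(f,X_j)\le V_p(f)$.

## 3 MIX and the hierarchy

### 3.1 Getting started: From grammars to walks

A *walk* is a nonempty sequence $\mathbf x=\langle x_1,\dots,x_m\rangle$ of complex numbers. Its partial sums are $P_i:=x_1+\dots+x_i$ for $0\le i\le m$. We take walks apart in two ways.

A *two-ended reading* of $\mathbf x$ is obtained by repeatedly removing the first or the last remaining entry, and listing all $m$ entries in the order of removal.

A *bracketing* of $\mathbf x$ is a finite ordered tree whose nodes carry pairs $\langle i,j\rangle$ with $0\le i\le j\le m$, subject to three conditions:

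- the root carries $\langle0,m\rangle$;
- the children of an inner node $\langle i,j\rangle$ carry $\langle i_0,i_1\rangle,\dots,\langle i_{l-1},i_l\rangle$ with $i_0=i$ and $i_l=j$;
- at every leaf, $j-i\le1$.

The *value* of a node $\langle i,j\rangle$ is $P_j-P_i$. The *local walk* of an inner node is the sequence of the values of its children.

**Definition 4.** Let $\delta>0$. A walk is *$\langle0,\delta\rangle$-reducible* if all its partial sums have modulus at most $\delta$. It is *$\langle r+1,\delta\rangle$-reducible* if one of the following holds.

- *Fold:* Some two-ended reading of it is $\langle r,\delta\rangle$-reducible.
- *Cut:* It has a bracketing in which all values have modulus at most $\delta$ and all local walks are $\langle r,\delta\rangle$-reducible.

The next definition connects this notion with languages.

**Definition 5.** A set $S$ of positions of a string is *$\kappa$-completable* in $L$ if the letters at these positions, together with at most $\kappa$ further letters, can be arranged into a string of $L$.

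A language $L$ is *$r$-reducible* if there is a constant $\kappa$ with the following property. Let $w\in L$ be nonempty, let $\mathbf x$ be any walk of length $|w|$, and let $\delta>0$. If $|\sum_{i\in S}x_i|\le\delta$ for every set $S$ of positions of $w$ that is $\kappa$-completable in $L$, then $\mathbf x$ is $\langle r,\delta\rangle$-reducible.

Any larger constant works as well. Note that the entries of $\mathbf x$ need not be determined by the letters of $w$.

Let $u$ be a string whose letters are each marked *left* or *right*. We write $fold(u)$ for the string consisting of the left letters of $u$ in their given order, followed by the right letters in reverse order, with all marks erased. This is a form of homomorphic replication [20].

**Lemma 1.** *Every language in $\mathcal W_k$ is $(2k-1)$-reducible.*

*Proof.* We first establish three claims.

(i) *Finite languages are $0$-reducible.* If $\kappa$ is the maximal length of a string in the language, then every set of positions is $\kappa$-completable.

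(ii) *If $K$ is $r$-reducible then $fold(K)$ is $(r+1)$-reducible.* We keep the constant $\kappa$ of $K$. Let $w=fold(u)$ with $u\in K$, and let $\mathbf x$ and $\delta$ satisfy the hypothesis of Definition 5 for $w$. The positions of $u$ correspond bijectively to those of $w$, and listing $\mathbf x$ in the order of $u$ gives a two-ended reading $\mathbf y$. A set that is $\kappa$-completable in $K$ corresponds to a set that is $\kappa$-completable in $fold(K)$. Hence $\mathbf y$ satisfies the hypothesis for $u$, and is $\langle r,\delta\rangle$-reducible.

(iii) *Let $L$ be generated by a context-free grammar with finitely many nonterminals $A$ and possibly infinite rule sets $\{A\to v\mid v\in R_A\}$. Suppose that every nonterminal occurs in a derivation of some string of $L$, and that every $R_A$ is $r$-reducible. Then $L$ is $(r+1)$-reducible.*

For each $A$, fix a terminal string derivable from $A$ and a sentential form $yAy'$ with $y,y'$ terminal. For each letter occurring in $L$, fix a string of $L$ containing it. Let $e$ bound the lengths of all these strings. Let $\kappa'$ be a common constant for the $R_A$, and put $\kappa:=e(\kappa'+1)$.

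Let $w$, $\mathbf x$ and $\delta$ satisfy the hypothesis of Definition 5. A derivation tree of $w$ gives a bracketing of $\mathbf x$, in which nonterminals rewritten to the empty string count as leaves. The positions below any node form an $e$-completable set, so all values have modulus at most $\delta$.

Consider an inner node at which $A\to v$ is applied, and a set $S$ of positions of $v$ that is $\kappa'$-completable in $R_A$. Let $v'\in R_A$ be a completion. Expand the symbols of $v'$ that come from $S$ as in the given tree, and expand the added nonterminals to their fixed strings. Placing the result between $y$ and $y'$ gives a string of $L$. Thus the positions of $w$ below $S$ form a $\kappa$-completable set, and the sum of the local walk over $S$ has modulus at most $\delta$. Since $R_A$ is $r$-reducible, the local walk is $\langle r,\delta\rangle$-reducible. This proves (iii).

We now use induction on $k$. The empty language satisfies Definition 5 vacuously. For $k=1$, apply (i) and (iii) to a grammar without useless symbols.

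Let $L=L(G,K)\ne\emptyset$ with $K\in\mathcal W_k$. Let $\mathcal N$ be the set of nonterminals that occur at the top of a spine in some admissible derivation tree. For $A\in\mathcal N$, let $K_A$ consist of the strings of $K$ that label a sequence of rules
$$A\to y_1A_1y_1',\quad\dots,\quad A_{n-2}\to y_{n-1}A_{n-1}y'_{n-1},\quad A_{n-1}\to y_n$$
with $n\ge1$ (and $A_0=A$). Here the displayed $A_i$ on the right are distinguished, the last rule has no distinguished symbol, and all nonterminals in the $y_i,y_i'$ belong to $\mathcal N$. These conditions are regular, so $K_A\in\mathcal W_k$ by (F1).

Let $h$ map the label of such a rule to $y_i$ marked left, followed by the reversal of $y_i'$ (if present) marked right. Then $R_A:=fold(h(K_A))$ consists of the corresponding strings $y_1\cdots y_ny'_{n-1}\cdots y_1'$. It is $2k$-reducible by (F1), the induction hypothesis and (ii). Contracting each spine to a single node shows that the sets $R_A$ form a grammar for $L$ as in (iii). Hence $L$ is $(2k+1)$-reducible. □

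Conversely, folding costs at most one level:
$$K\in\mathcal W_k\ \Longrightarrow\ fold(K)\in\mathcal W_{k+1}.\tag{1}$$
To see this, take a single nonterminal $A$, distinguished wherever it occurs. Label the rules $A\to gA$ and $A\to Ag$ by the letter $g$ marked left and right, respectively. Add an erasing rule for $A$ with a new label $\dashv$, and use the control language $K\cdot\{\dashv\}$.

In particular, a homomorphism and a fold turn $w$ into $w$ followed by its reversal over a fresh alphabet. Doing this twice, with a separator, and erasing the unwanted parts gives the copy language mentioned in Subsection 1.2.

### 3.2 From walks to curves

**Definition 6.** A walk $\langle x_1,\dots,x_m\rangle$ *$\delta$-traces* a curve $\gamma$ if there are *marks* $0=t_0\le\dots\le t_m=1$ such that for $1\le i\le m$
$$|\gamma(t_i)-\gamma(0)-P_i|\le\delta\quad\text{and}\quad\operatorname{diam}\gamma([t_{i-1},t_i])\le\delta.$$
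Let $\mathcal G_r$ be the set of curves $\gamma$ such that, for every $\delta>0$, some $\langle r,\delta\rangle$-reducible walk $\delta$-traces $\gamma$.

Both tracing and reducibility persist when $\delta$ is increased. The curves in $\mathcal G_0$ are constant.

To describe limits of bracketings we use laminations, as is customary for limits of trees and triangulations (see [21]).

**Definition 7.** A *lamination* of $\gamma$ is a compact set $\Lambda$ of pairs $\langle a,b\rangle$ with $0\le a\le b\le1$ and $\gamma(a)=\gamma(b)$, called *chords*, no two of which cross. Two chords $\langle a,b\rangle$ and $\langle a',b'\rangle$ *cross* if $a<a'<b<b'$. A chord $\langle a,b\rangle$ *covers* $t$ if $a<t<b$. Two points of $[0,1]$ are in the same *cell* if they are covered by the same chords.

**Lemma 2.** *For every $\gamma\in\mathcal G_{r+1}$ at least one of the following holds.*

*(a) There are $t^*\in[0,1]$ and continuous monotone surjections $f:[0,1]\to[0,t^*]$ and $g:[0,1]\to[t^*,1]$ such that $\gamma\circ f-\gamma\circ g\in\mathcal G_r$.*

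*(b) There is a lamination of $\gamma$ with the following property. For every infinite cell $Z$ on which $\gamma$ is not constant, there is a nondecreasing $\pi:[0,1]\to[0,1]$ that fixes $Z$ pointwise and satisfies $\gamma\circ\pi\in\mathcal G_r$.*

*Proof.* Choose $\delta_n\to0$ and $\langle r+1,\delta_n\rangle$-reducible walks that $\delta_n$-trace $\gamma$. After passing to a subsequence, they all use the same alternative of Definition 4. We suppress $n$ in the notation for lengths, marks and partial sums.

*Fold.* Suppose that after $j$ removals the entries with indices $i_j+1,\dots,i'_j$ remain. Put $\tau_j:=t_{i_j}+1-t_{i'_j}$, so that $0=\tau_0\le\dots\le\tau_m=1$. Define $f_n(\tau_j):=t_{i_j}$ and $g_n(\tau_j):=t_{i'_j}$, and interpolate linearly. This is well defined, because equal values of $\tau_j$ belong to equal pairs of marks.

The function $f_n$ is nondecreasing, $g_n$ is nonincreasing, and both are 1-Lipschitz. Moreover $f_n(0)=0$, $g_n(0)=1$ and $f_n(1)=g_n(1)$.

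Let $u_n:=\gamma\circ f_n-\gamma\circ g_n$. The $j$-th partial sum of the reading is $P_{i_j}+P_m-P_{i'_j}$, which is within $3\delta_n$ of $u_n(\tau_j)-u_n(0)$. On $[\tau_{j-1},\tau_j]$, one of $f_n,g_n$ is constant and the other stays between two successive marks. Hence the reading $3\delta_n$-traces $u_n$.

By the Arzelà-Ascoli theorem, $f_n$ and $g_n$ converge uniformly along a subsequence, say to $f$ and $g$. Then $u_n$ converges uniformly to $\gamma\circ f-\gamma\circ g$, and (a) holds with $t^*:=f(1)$.

*Cut.* Associate with a node $\langle i,j\rangle$ the *span* $[t_i,t_j]$, and let $\Lambda_n$ be the set of the corresponding pairs $\langle t_i,t_j\rangle$. Along a subsequence, $\Lambda_n$ converges in the Hausdorff metric to a compact set $\Lambda$. No two pairs in $\Lambda_n$ cross, and crossing is an open condition. Also $|\gamma(t_j)-\gamma(t_i)|\le3\delta_n$ at every node. Thus $\Lambda$ is a lamination of $\gamma$.

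Let $Z$ be a cell as in (b). Choose $x<y<z$ in $Z$ such that $\gamma$ is not constant on $\{x,y,z\}$. Let $v_n$ be a lowest node whose span contains $[x,z]$. For large $n$ this is an inner node, since $\gamma$ varies by at most $\delta_n$ on the span of a leaf. Let $Y_n$ be the set of endpoints of the spans of its children. Along a further subsequence, $Y_n$ converges to a compact set $Y$, with Hausdorff distances $h_n\to0$.

We claim that $Z\subseteq Y$. The pair $\langle\min Y,\max Y\rangle$ is a chord that covers $y$, so it covers all of $Z$. Now let $(a,b)$ be a gap of $Y$. The span of the child of $v_n$ that contains $(a+b)/2$ converges to $[a,b]$, so $\langle a,b\rangle$ is a chord. If it covered a point of $Z$, it would cover both $x$ and $z$. For large $n$ the span of a child would then contain $[x,z]$, contrary to the choice of $v_n$. This proves the claim.

Put $\pi(t):=\max(Y\cap[0,t])$ for $t\ge\min Y$, and $\pi(t):=\min Y$ otherwise. Then $\pi$ is nondecreasing and fixes $Z$. Since the gaps of $Y$ are chords, $\gamma':=\gamma\circ\pi$ is constant on the closure of each component of $[0,1]\setminus Y$, and it agrees with $\gamma$ on $Y$.

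If an interval $[t,t']$ meets $Y$, then $\gamma'(t)$ and $\gamma'(t')$ are the values of $\gamma$ at the first and last points of $Y$ in that interval. Otherwise they are equal. So $\gamma'$ is continuous, and its modulus of continuity is bounded by the modulus $\omega$ of $\gamma$. Put $\omega_n:=\omega(h_n)$. Two estimates follow.

- On $Y_n$ we have $|\gamma'-\gamma|\le2\omega_n$, since each point of $Y_n$ is within $h_n$ of $Y$.
- On each of the closed intervals into which $Y_n$ divides $[0,1]$, the image of $\gamma'$ has diameter at most $2\omega_n$. Indeed, the points of $Y$ in such an interval are within $h_n$ of its ends, and $\gamma'$ is constant on the rest.

Use the endpoints of the children's spans as marks for the local walk of $v_n$, replacing the first mark by $0$ and the last by $1$. By the two estimates, this walk $(2\delta_n+8\omega_n)$-traces $\gamma'$. It is $\langle r,\delta_n\rangle$-reducible, so $\gamma'\in\mathcal G_r$. □

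### 3.3 A curve of increasing roughness

For $t\in[0,1]$ let
$$H(t):=\frac{9-t}{10},\qquad\varrho(t):=\frac1{H(t)}.$$
The function $\varrho$ increases strictly from $10/9$ to $5/4$. Let $T$ be the closed triangle in the upper half-plane with base $[0,1]$ and base angles $30^\circ$.

**Lemma 3.** *There are a curve $\beta:[0,1]\to T$ with $\beta(0)=0$ and $\beta(1)=1$, and a constant $C\ge1$, such that for all $x<y$*
$$C^{-1}(y-x)^{H(x)}\le|\beta(y)-\beta(x)|\le C(y-x)^{H(x)}.$$

The curve $\beta$ is a Koch curve whose angles grow from left to right, so that its local dimension at $t$ is $\varrho(t)$. Koch curves with varying parameters are well known (see [22]). We verify the estimate in Appendix A.1.

For $E\subseteq[0,1]$, let $D(E)$ be the least $q\ge1$ such that $\{t\in E\mid\varrho(t)>q\}$ is null. For nonempty compact $E$, let
$$J_p(E):=\sum_{(a,b)\text{ gap of }E}|\beta(b)-\beta(a)|^p.$$
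The next lemma says that the roughness of $\beta$ on a set is governed by $D$, provided that the jumps across the gaps are small.

**Lemma 4.** *Let $E\subseteq[0,1]$ and $p\ge1$.*

*(a) $\iota(\beta,E)\ge D(E)$.*

*(b) If $E$ is nonempty, compact and null, and $\varrho\ge p$ on $E$, then $|\beta(\max E)-\beta(\min E)|^p\le C^{2p}J_p(E)$.*

*(c) If $E$ is nonempty and compact, and $J_p(E)<\infty$, then $\iota(\beta,E)\le\max(p,D(E))$.*

*Proof.* (a) Let $1\le q<D(E)$. There is a $t$ with $\varrho(t)>q$ such that $E\cap[t,1]$ has outer measure $\mu>0$. For small $h>0$, take a maximal subset of $E\cap[t,1]$ whose points have mutual distances at least $h$. It has at least $\mu/(2h)$ points. By Lemma 3,
$$V_q(\beta,E)\ge\Bigl(\frac{\mu}{2h}-1\Bigr)C^{-q}h^{qH(t)}.$$
Since $qH(t)<1$, the right-hand side tends to infinity as $h\to0$.

(b) Let $x:=\min E$ and $y:=\max E$. As $E$ is null, $y-x$ is the sum of the lengths of its gaps. The exponent $pH(x)$ is at most 1, so the corresponding power function is subadditive. Since $H$ is decreasing, we obtain
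$$|\beta(y)-\beta(x)|^p\le C^p\sum_{(a,b)}(b-a)^{pH(x)}\le C^p\sum_{(a,b)}(b-a)^{pH(a)}\le C^{2p}J_p(E).$$

(c) Let $q:=\max(p,D(E))$, so that $J_q(E)<\infty$. For points $x<y$ at which $\varrho\le q$, Lemma 3 gives $|\beta(y)-\beta(x)|^q\le C^q(y-x)$. Hence $V_q$ is finite on that part of $E$.

The set $E':=\{t\in E\mid\varrho(t)\ge q\}$ is null. Applying (b) with exponent $q$ to the sets $E\cap[x,y]$, for successive points $x<y$ of a finite sequence in $E'$, gives $V_q(\beta,E')\le C^{2q}J_q(E)$. Now use (V3). □

### 3.4 Wild curves, and the case of a fold

**Definition 8.** A curve $\gamma$ is *wild* if there are a sign $\sigma\in\{1,-1\}$, a monotone map $s:[0,1]\to[0,1]$ and a number $p\ge1$ such that
$$\gamma=\sigma\cdot(\beta\circ s)+\eta,\qquad V_p(\eta)<\infty,\qquad D(s([0,1]))>p.$$
We call $\langle\sigma,s,p\rangle$ a *witness*. The maps $s$ and $\eta$ need not be continuous.

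Thus a wild curve follows a part of $\beta$ of positive measure, up to a perturbation that is less rough than that part. Given a witness, we put
$$\Delta(A):=\max(p,D(s(A))),\qquad\iota_p(A):=\max(p,\iota(\gamma,A)).$$
We call $A\subseteq[0,1]$ *negligible* if $\Delta(A)=p$, that is, if $\{t\in s(A)\mid\varrho(t)>p\}$ is null. Countable sets are negligible, and so are subsets and countable unions of negligible sets. The interval $[0,1]$ is not negligible.

A *shortcut* of $\gamma$ is a nonempty compact set $F\subseteq[0,1]$ such that $\gamma(a)=\gamma(b)$ for every gap $(a,b)$ of $F$. In other words, $F$ arises from an interval by leaving out loops.

**Lemma 5.** *Let $\gamma$ be wild, with a fixed witness.*

*(a) $\iota_p(A)\ge\Delta(A)$ for every $A$. In particular, $\gamma$ is not constant on any set that is not negligible.*

*(b) If $F$ is a shortcut, $A\subseteq F$, and $F\setminus A$ is negligible, then $\iota_p(A)=\Delta(A)$.*

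*(c) If $A\subseteq[0,t]$, $B\subseteq[t,1]$ and $\Delta(A)=\Delta(B)$, then $A$ and $B$ are negligible.*

*(d) Suppose that for all $x<y$ we are given a shortcut $F_{[x,y]}$ with minimum $x$ and maximum $y$. Then one of these shortcuts is not negligible.*

*Proof.* By (V1) and (V2),
$$\iota_p(A)=\max(p,\iota(\beta,s(A))).\tag{2}$$
Together with Lemma 4(a), this gives (a).

For (b) and (d) we need an estimate. Let $F$ be a shortcut, and let $E$ be the closure of $s(F)$. Every point of $E\setminus s(F)$ is a one-sided limit of $s$ at a discontinuity, so $E\setminus s(F)$ is countable. We claim that
$$J_p(E)\le V_p(\eta,F).\tag{3}$$
By symmetry we may assume that $s$ is nondecreasing. Take finitely many gaps $(a_1,b_1),\dots,(a_m,b_m)$ of $E$, in increasing order. They divide $E$ into $m+1$ parts, whose preimages divide $F$ into successive blocks $F_0,\dots,F_m$. Since $s(F)$ is dense in $E$, the blocks are nonempty, $\sup s(F_{j-1})=a_j$, and $\inf s(F_j)=b_j$.

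The points $x_j:=\sup F_{j-1}$ and $y_j:=\inf F_j$ either coincide or bound a gap of $F$. Hence $\gamma(x_j)=\gamma(y_j)$. Let $x_j'$ tend to $x_j$ within $F_{j-1}$, taking $x_j'=x_j$ if $x_j\in F_{j-1}$. In the same way let $y_j'$ tend to $y_j$ within $F_j$. Then $s(x_j')\to a_j$ and $s(y_j')\to b_j$, and eventually $x_1'<y_1'\le x_2'<y_2'\le\cdots$. By the continuity of $\gamma$ and $\beta$,
$$|\eta(y_j')-\eta(x_j')|\longrightarrow|\beta(b_j)-\beta(a_j)|.$$
Summing the $p$-th powers proves (3).

(b) By (2), (3) and Lemma 4(c), we have $\iota_p(A)\le\max(p,D(E))=\Delta(F)=\Delta(A)$. The reverse inequality is (a).

(c) One of the sets $s(A),s(B)$ lies in $[0,s(t)]$, and its $D$-value is at most $\varrho(s(t))$. The other lies in $[s(t),1]$. Its $D$-value is 1 if it is null, and exceeds $\varrho(s(t))$ otherwise. So the two $D$-values cannot be equal and greater than $p$.

(d) Suppose that all the given shortcuts are negligible. Let $I:=\{t\mid\varrho(s(t))>p\}$, and take $x<y$ in $I$. The closure $E$ of $s(F_{[x,y]})$ has extreme points $s(x)$ and $s(y)$. Hence $\varrho>p$ on $E$, and $E$ is null. By Lemma 4(b) and (3),
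$$|\beta(s(y))-\beta(s(x))|^p\le C^{2p}V_p(\eta,[x,y]).$$
By (V4) and (V2), $V_p(\beta,s(I))$ is finite. Lemma 4(a) now gives $D(s(I))\le p$. But $s(I)$ is the part of $s([0,1])$ on which $\varrho>p$, and by Definition 8 it is not null. This is a contradiction. □

A fold cannot destroy wildness, because one of its two sides is strictly rougher than the other.

**Lemma 6.** *Let $\gamma$ be wild, and let $f:[0,1]\to[0,t^*]$ and $g:[0,1]\to[t^*,1]$ be continuous monotone surjections. Then $u:=\gamma\circ f-\gamma\circ g$ is wild.*

*Proof.* The intervals $[0,t^*]$ and $[t^*,1]$ are shortcuts, so $\iota_p$ and $\Delta$ agree on each of them by Lemma 5(b). They are not both negligible, so their $\Delta$-values differ by Lemma 5(c). Choose $q$ strictly between these values. Then $q>p$.

If $[0,t^*]$ has the larger value, write
$$u=\sigma\cdot(\beta\circ s\circ f)+(\eta\circ f-\gamma\circ g).$$
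The second summand has finite $q$-variation by (V1) and (V2), and $D(s([0,t^*]))>q$. So $\langle\sigma,s\circ f,q\rangle$ is a witness for $u$. In the other case $\langle-\sigma,s\circ g,q\rangle$ is a witness, with perturbation $\gamma\circ f-\eta\circ g$. □

### 3.5 The case of a cut

A lamination may have uncountably many cells, so it is not obvious that one of them retains a substantial part of the curve. We show that otherwise two disjoint parts of the curve would have to retrace each other, which their different roughness forbids.

**Lemma 7.** *Let $\gamma$ be wild, with a fixed witness. Every lamination $\Lambda$ of $\gamma$ has a cell that is not negligible.*

*Proof.* Suppose that all cells are negligible.

*Step 1: Shortcuts.* Let $X\subseteq[0,1]$ be a closed interval. Call a chord *inside* $X$ if both its endpoints lie in $X$. Let $F_X$ be the set of points of $X$ that are not covered by any chord inside $X$. This set is compact and contains the ends of $X$.

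We show that $F_X$ is a shortcut. Let $t\in X\setminus F_X$. The chords inside $X$ that cover $t$ are nested, so by compactness there is a largest one, $\langle a,b\rangle$. A chord inside $X$ that covered $a$ or $b$ would either cross this chord or be a larger one covering $t$. Hence $a,b\in F_X$. Thus $(a,b)$ is the gap containing $t$, and $\gamma(a)=\gamma(b)$.

*Step 2: Many points are endpoints.* Let $P$ be the set of endpoints of the chords $\langle a,b\rangle$ with $a<b$. We show that $P$ is not negligible.

By Lemma 5(d), there is an interval $X=[x_0,x_1]$ such that $F_X$ is not negligible. Let $U$ consist of $x_0$, $x_1$, and all points of $X$ that are joined by a chord to a point outside $(x_0,x_1)$. Then $U$ is compact, and $U\subseteq P\cup\{x_0,x_1\}$.

Let $x<y$ be points of $F_X$ in the same gap of $U$. A chord covering exactly one of them has an endpoint in $[x,y]$. This endpoint is not in $U$, so the chord is inside $X$, contrary to $x,y\in F_X$. Thus the part of $F_X$ in any one gap of $U$ lies in a single cell. There are only countably many gaps, so $F_X\setminus U$ is negligible. Consequently $U$ is not negligible, and neither is $P$.

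*Step 3: Two sets that retrace each other.* For rationals $q_1<q_2$, consider the compact set
$$\Lambda':=\{\langle a,b\rangle\in\Lambda\mid a\le q_1,\ b\ge q_2\}.$$
Let $A$ and $B$ be the compact sets of its left and right endpoints. The set $P$ is the countable union of the sets $A\cup B$ obtained in this way. We may therefore fix $q_1,q_2$ such that $A\cup B$ is not negligible.

For $a_0<\dots<a_m$ in $A$, choose chords $\langle a_j,b_j\rangle\in\Lambda'$. Since they do not cross, $b_0\ge\dots\ge b_m$. Moreover $\gamma(a_j)=\gamma(b_j)$. Hence $V_q(\gamma,A)\le V_q(\gamma,B)$ for all $q$, and the converse holds by symmetry. Therefore
$$\iota_p(A)=\iota_p(B).\tag{4}$$

Now let $X:=[\min A,\max A]$. A chord inside $X$ that covered a point of $A$ would cross a chord of $\Lambda'$. Thus $A\subseteq F_X$.

We claim that $F_X\setminus A$ is negligible. Let $(u,v)$ be a gap of $A$, and choose $\langle u,u'\rangle,\langle v,v'\rangle\in\Lambda'$. Let $x<y$ lie in $F_X\cap(u,v)$, and suppose that a chord $\langle a,b\rangle$ covers exactly one of them.

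- If it covers $x$, then $u<b\le y<u'$. It does not cross $\langle u,u'\rangle$, so $a\ge u$. The chord is then inside $X$, contrary to $x\in F_X$.
- If it covers $y$, then $u<a<v$. As $y\in F_X$, the chord is not inside $X$, so $b>v$. It does not cross $\langle v,v'\rangle$, so $b\ge v'\ge q_2$. But then $a\in A$, although $a$ lies in a gap of $A$.

So $F_X\cap(u,v)$ lies in a single cell. Since $A$ has only countably many gaps, the claim follows.

Lemma 5(b) now gives $\iota_p(A)=\Delta(A)$. The mirror image of the argument gives $\iota_p(B)=\Delta(B)$. By (4) and Lemma 5(c), both $A$ and $B$ are negligible. This contradicts the choice of $q_1$ and $q_2$. □

**Lemma 8.** *No set $\mathcal G_r$ contains a wild curve.*

*Proof.* We use induction on $r$. The curves in $\mathcal G_0$ are constant, and hence not wild by Lemma 5(a). Suppose that $\gamma\in\mathcal G_{r+1}$ is wild with witness $\langle\sigma,s,p\rangle$, and apply Lemma 2.

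In case (a), Lemma 6 gives a wild curve in $\mathcal G_r$.

In case (b), Lemma 7 gives a cell $Z$ that is not negligible. This cell is infinite, and $\gamma$ is not constant on it by Lemma 5(a). So there is a nondecreasing $\pi$ fixing $Z$ with $\gamma\circ\pi\in\mathcal G_r$. The map $\eta\circ\pi$ has finite $p$-variation, and the range of $s\circ\pi$ contains $s(Z)$. Hence $\gamma\circ\pi$ is wild, with witness $\langle\sigma,s\circ\pi,p\rangle$.

Both cases contradict the induction hypothesis. □

### 3.6 Behaviour of the hierarchy on MIX

**Theorem 1.** *For every $k\ge1$ there are a string $z_k\in\mathrm{SHUF}$ and a constant $\varepsilon_k>0$ with the following property. If $L\subseteq\{\mathtt a,\mathtt b,\mathtt c\}^*$ belongs to $\mathcal W_k$ and contains $z_k^{[N]}$ for infinitely many $N$, then $err(L)\ge\varepsilon_k$.*

*In particular, no language $L$ with $\mathrm{SHUF}\subseteq L\subseteq\mathrm{MIX}$ belongs to Weir's hierarchy or is the string yield of a regular tree language of any dimension.*

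*Proof.* Let $\gamma_0$ run along $\beta$ and return along the base of $T$:
$$\gamma_0(t):=\begin{cases}\beta(2t)&\text{if }t\le1/2,\\2-2t&\text{if }t\ge1/2.\end{cases}$$
This curve is wild, with $\sigma=1$, $s(t)=\min(2t,1)$ and $p=1$. By Lemma 8 there is a $\delta>0$, depending only on $k$, such that no $\langle2k-1,\delta\rangle$-reducible walk $\delta$-traces $\gamma_0$.

We next approximate $\gamma_0$ by a string. Let $\varphi$ be the additive map on strings that sends $\mathtt a,\mathtt b,\mathtt c$ to $1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3}$. Then $|\varphi(w)|\le imb(w)$. With $\xi:=e^{\pi\mathrm i/3}$ we have
$$\varphi(w)=(|w|_{\mathtt a}-|w|_{\mathtt b})+(|w|_{\mathtt b}-|w|_{\mathtt c})\,\xi.$$
Use $1$ and $\xi$ as a basis of the plane. Then SHUF consists of the strings whose walks are closed and keep both coordinates nonnegative. All points of $T$ have nonnegative coordinates.

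For a positive integer $M$, choose $0=\tau_0<\dots<\tau_n=1$ with $\operatorname{diam}\gamma_0([\tau_{j-1},\tau_j])\le1/M$. Obtain $Q_j$ from $M\gamma_0(\tau_j)$ by rounding both coordinates down. Then
$$Q_0=Q_n=0,\qquad|Q_j-M\gamma_0(\tau_j)|\le2,\qquad|Q_j-Q_{j-1}|\le5.$$
The strings $\mathtt a$ and $\mathtt{bc}$ change the first coordinate by $+1$ and $-1$. The strings $\mathtt{ab}$ and $\mathtt c$ do the same for the second. If such a move starts and ends with nonnegative coordinates, it keeps them nonnegative throughout.

Hence we can pass from $Q_{j-1}$ to $Q_j$, with nonnegative coordinates, by a nonempty string $v_j$ whose length is at most an absolute constant $c_0$. If $Q_{j-1}=Q_j$ we take $v_j=\mathtt{abc}$. Fix $M\ge(c_0+3)/\delta$, and put
$$z_k:=v_1\cdots v_n\in\mathrm{SHUF},\qquad\varepsilon_k:=\delta M/|z_k|.$$

For $N\ge1$, let $\mathbf x_N$ be the walk obtained from $z_k^{[N]}$ by replacing each letter $g$ with $\varphi(g)/(MN)$. Distribute the marks for the block $v_j^{[N]}$ evenly over $[\tau_{j-1},\tau_j]$. The partial sums in this block are within $c_0/M$ of $Q_{j-1}/M$, and the points of $\gamma_0([\tau_{j-1},\tau_j])$ are within $3/M$ of it. So $\mathbf x_N$ $\delta$-traces $\gamma_0$, and therefore is not $\langle2k-1,\delta\rangle$-reducible.

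Now let $L\in\mathcal W_k$, and let $\kappa$ be its constant from Lemma 1. If $z_k^{[N]}\in L$, then by Definition 5 the sum of $\mathbf x_N$ over some $\kappa$-completable set of positions has modulus greater than $\delta$. A completion of this set is a string $w_N\in L$ with
$$|w_N|\le N|z_k|+\kappa\qquad\text{and}\qquad imb(w_N)\ge|\varphi(w_N)|>\delta MN-\kappa.$$
If this happens for infinitely many $N$, then $|w_N|\to\infty$ along these $N$, and $err(L)\ge\varepsilon_k$.

Finally, a language between SHUF and MIX contains all $z_k^{[N]}$ and has error 0. It therefore lies in no $\mathcal W_k$, and the statement about trees follows from (F2). □

**Corollary 1.**

*(a) The union of Weir's hierarchy is a proper subclass of the multiple context-free languages. It does not contain all 2-multiple context-free languages.*

*(b) The word problem of a finitely generated group with a subgroup isomorphic to $\mathbb Z^2$ is not in the hierarchy.*

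*(c) Let $L=\psi^{-1}(0)$ for a homomorphism $\psi:\Sigma^*\to\mathbb Z^n$, and suppose that every letter of $\Sigma$ occurs in $L$. Then $L$ is in the hierarchy if and only if it is context-free, and this holds if and only if the image of $\psi$ has rank at most 1.*

*Proof.* (a) Every $\mathcal W_k$ consists of multiple context-free languages [13], and MIX is 2-multiple context-free [11].

(b) Choose strings representing a basis $g_1,g_2$ of the subgroup and the element $(g_1g_2)^{-1}$. Map $\mathtt a,\mathtt b,\mathtt c$ to these strings. The inverse image of the word problem is MIX, so (F1) and Theorem 1 apply.

(c) Since every letter occurs in $L$, the image of $\psi$ is a group, and $L$ is a word problem of it. If the rank is at least 2, use (b). Otherwise one counter suffices to recognize $L$. □

For learning, Theorem 1 has the following meaning. A teacher may annotate the strings of MIX with $d$-dimensional trees over a finite alphabet in any way whatsoever. As long as the yield is MIX, the resulting tree language has infinitely many Myhill-Nerode classes. No information source can then lead a learner such as that of [1] to a correct automaton, and every hypothesis whose yield includes MIX has error at least $\varepsilon_{d-1}$.

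By contrast, MIX satisfies the substitutability condition of [6] (see [23, Example 3.2]). It is thus within the reach of that approach, even from positive data.

### 3.7 About approximation

The constant $\varepsilon_k$ cannot be chosen independently of $k$. In the following construction, every two additional dimensions halve the bound on the error.

**Theorem 2.** *For every $j\ge1$ there is a language $L\in\mathcal W_{2j+1}$ such that $\mathrm{MIX}\subseteq L$ and $imb(w)\le2^{1-j}|w|$ for all $w\in L$.*

*Proof.* We work over the alphabet $\{\mathtt x,\bar{\mathtt x},\mathtt y,\bar{\mathtt y},\#\}$, where $\#$ stands for a cancelled pair of letters and $\bar{\bar g}=g$. For a string $u$, let $n(u)$ count the letters other than $\#$. Define the *weight* $wt(u):=n(u)+2|u|_\#$, and call $|u|_{\mathtt x}-|u|_{\bar{\mathtt x}}$ and $|u|_{\mathtt y}-|u|_{\bar{\mathtt y}}$ the *differences* of $u$.

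The language $K_0:=\{u\mid2^jn(u)\le wt(u)\}$ is defined by a single linear inequality, so it is context-free. Let $\theta$ be the finite substitution that marks any symbol left or right, and that may alternatively replace $\#$ by a letter $g\ne\#$ marked left followed by $\bar g$ marked right. Put $K_{i+1}:=fold(\theta(K_i))$. By (F1) and (1), $K_i\in\mathcal W_{i+1}$.

Let $h(\mathtt a):=\mathtt x$, $h(\mathtt b):=\bar{\mathtt x}\mathtt y$ and $h(\mathtt c):=\bar{\mathtt y}$, and put $L:=h^{-1}(K_{2j})\in\mathcal W_{2j+1}$. Each step from $K_i$ to $K_{i+1}$ preserves the weight and both differences. Hence for $w\in L$,
$$imb(w)\le\bigl||w|_{\mathtt a}-|w|_{\mathtt b}\bigr|+\bigl||w|_{\mathtt b}-|w|_{\mathtt c}\bigr|\le2^{-j}wt(h(w))\le2^{1-j}|w|.$$

It remains to show that $\mathrm{MIX}\subseteq L$. Let $v$ be a string whose differences are 0, with $m$ occurrences each of $\mathtt x$ and $\bar{\mathtt x}$. Write $v=v'v''$ so that $v'$ contains exactly $m$ of these $2m$ letters. Some $g\in\{\mathtt x,\bar{\mathtt x}\}$ occurs $l\ge m/2$ times in $v'$. Then $\bar g$ occurs exactly $l$ times in $v''$.

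Mark $v'$ left and the reversal of $v''$ right. Interleave them so that, for $1\le i\le l$, the $i$-th $g$ of the former immediately precedes the $i$-th $\bar g$ of the latter. Replace these $l$ pairs by $\#$ and erase the marks. The result is a string $u$ with $v\in fold(\theta(u))$. It has the same weight and differences as $v$, and at most half as many letters from $\{\mathtt x,\bar{\mathtt x}\}$.

Starting from $h(w)$ with $w\in\mathrm{MIX}$, do this $j$ times for $\mathtt x$ and $j$ times for $\mathtt y$. The final string lies in $K_0$, so $h(w)\in K_{2j}$. □

## 4 Discussion

Theorems 1 and 2 describe what additional dimensions achieve for MIX. They permit arbitrarily accurate approximate counting, but each fixed dimension leaves a positive error, however many states the automaton has. Among languages defined by homogeneous linear equations on letter counts they achieve nothing beyond context-freeness (Corollary 1). Thus the expectation of [10], which fails for multiple context-free grammars, holds for the whole of Weir's hierarchy. This is no objection to analyses of scrambling such as [7], since natural languages are not claimed to allow all the orders of MIX.

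Our proof uses compactness and gives no explicit values for $z_k$ and $\varepsilon_k$. Theorem 2 shows that $\varepsilon_k$ must decrease at least exponentially, and the true rate remains to be determined.

Grammars enter the proof of Theorem 1 only through Lemma 1. Hence MIX is also excluded from any other formalism whose languages are $r$-reducible for some $r$. We have not shown this for well-nested multiple context-free grammars or for the trees of [18]. In particular, we make no claim about the conjecture on well-nested grammars discussed in [14].

For grammatical inference, the result shows that a learner which is to cover all multiple context-free languages needs a richer yield operation than Rogers'. Raising the dimension of its trees is not enough.

## References

1. Kasprzik, A.: Polynomial learning of regular multi-dimensional tree languages in different settings: A meta-algorithm / a unified perspective. Technical report 10-1, University of Trier (2010)
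2. Kasprzik, A.: A learning algorithm for multi-dimensional trees, or: Learning beyond context-freeness. In: ICGI 2008. Volume 5278 of LNAI, Springer (2008) 111–124
3. Rogers, J.: Syntactic structures as multi-dimensional trees. Research on Language and Computation **1** (2003) 265–305
4. Rogers, J.: wMSO theories as grammar formalisms. Theoretical Computer Science **293** (2003) 291–320
5. Weir, D.: A geometric hierarchy beyond context-free languages. Theoretical Computer Science **104**(2) (1992) 235–261
6. Yoshinaka, R.: Learning mildly context-sensitive languages with multidimensional substitutability from positive data. In: ALT 2009. (2009) 278–292
7. Rogers, J.: On scrambling, another perspective. In: TAG+7. (2004)
8. Bach, E.: Discontinuous constituents in generalized categorial grammars. In: NELS 11. (1981) 1–12
9. Joshi, A.: Tree adjoining grammars: How much context-sensitivity is required to provide reasonable structural descriptions? In: Natural Language Parsing. Cambridge University Press (1985) 206–250
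10. Joshi, A., Vijay-Shanker, K., Weir, D.: The convergence of mildly context-sensitive grammar formalisms. In: Foundational Issues in Natural Language Processing. MIT Press (1991) 31–81
11. Salvati, S.: MIX is a 2-MCFL and the word problem in $\mathbb Z^2$ is captured by the IO and the OI hierarchies. Journal of Computer and System Sciences **81**(7) (2015) 1252–1277
12. Kanazawa, M., Salvati, S.: MIX is not a tree-adjoining language. In: ACL 2012. (2012) 666–674
13. Kanazawa, M., Salvati, S.: Generating control languages with abstract categorial grammars. In: Formal Grammar 2007. (2007)
14. Yuyama, T.: On the Kanazawa–Salvati conjecture. arXiv:2609.13871 (2026)
15. Kanazawa, M., Salvati, S.: The copying power of well-nested multiple context-free grammars. In: LATA 2010. Volume 6031 of LNCS, Springer (2010) 344–355
16. Nederhof, M.J.: A short proof that $O_2$ is an MCFL. In: ACL 2016. (2016) 1117–1126
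17. Butoi, A., Cotterell, R., Chiang, D.: Convergence and diversity in the control hierarchy. In: ACL 2023. arXiv:2306.03628 (2023)
18. Kanazawa, M.: Multi-dimensional trees and a Chomsky-Schützenberger-Weir representation theorem for simple context-free tree grammars. Technical report NII-2013-003E, National Institute of Informatics (2013)
19. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Mathematica **67** (1936) 251–282
20. Ginsburg, S., Spanier, E.: AFL with the semilinear property. Journal of Computer and System Sciences **5** (1971) 365–396
21. Aldous, D.: Triangulating the circle, at random. American Mathematical Monthly **101**(3) (1994) 223–233
22. Rohde, S.: Quasicircles modulo bilipschitz maps. Revista Matemática Iberoamericana **17**(3) (2001) 643–659
23. Kuriyama, T.: The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644 (2026)

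## A Appendix

### A.1 Construction of the curve $\beta$ (proof of Lemma 3)

*One subdivision step.* For $1/4<\lambda\le1/3$, define $\alpha\in(0^\circ,60^\circ]$ by $\lambda\cos\alpha=1/2-\lambda$. Consider the points
$$p_0=0,\quad p_1=\lambda,\quad p_2=\lambda+\lambda e^{\mathrm i\alpha},\quad p_3=1-\lambda,\quad p_4=1.$$
Successive points have distance $\lambda$. Put $T_j:=p_{j-1}+(p_j-p_{j-1})T$ for $1\le j\le4$. This configuration is symmetric about the line $\operatorname{Re}z=1/2$ and has three properties.

(G1) *Each $T_j$ is contained in $T$.* This is clear for $T_1$. The vertices of $T_2$ are $p_1$, $p_2$ and $\lambda+(\lambda/\sqrt3)e^{\mathrm i(\alpha+30^\circ)}$. They lie in the closed upper half-plane and have real parts in $[\lambda,1/2]$. The point $p_1$ has distance $\lambda/2$ from the line through the left side of $T$. Relative to $p_1$, the other two vertices are displaced towards this line by $\lambda\sin(\alpha-30^\circ)$ and $(\lambda/\sqrt3)\sin\alpha$. Both amounts are at most $\lambda/2$. The claims for $T_3$ and $T_4$ follow by symmetry.

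(G2) *Triangles that are not successive have distance at least $1/6$. The set $T_1\cup T_2\cup T_3$ has distance at least $1/4$ from $1$, and $T_2\cup T_3\cup T_4$ has distance at least $1/4$ from $0$.* Indeed, the real parts of the four triangles lie in $[0,\lambda]$, $[\lambda,1/2]$, $[1/2,1-\lambda]$ and $[1-\lambda,1]$.

(G3) *For $u\in T_j$ and $v\in T_{j+1}$ we have $|u-v|\ge\frac12(|u-p_j|+|v-p_j|)$.* Seen from $p_1$, the two adjacent triangles occupy the directions $[150^\circ,180^\circ]$ and $[\alpha,\alpha+30^\circ]$. Seen from $p_2$, they occupy $[150^\circ+\alpha,180^\circ+\alpha]$ and $[-\alpha,30^\circ-\alpha]$. The case of $p_3$ is symmetric to that of $p_1$. So the angle at $p_j$ is always at least $60^\circ$, and the law of cosines gives the claim.

*The curve.* Call the intervals $[l4^{-n},(l+1)4^{-n}]\subseteq[0,1]$ *basic*. For a basic interval $I$, put $\lambda(I):=4^{-H(\min I)}$. This number lies in $(1/4,1/3)$, since $4/5\le H<1$ and $4^4>3^5$.

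We assign a similarity $\Phi_I$ to each basic interval. The map $\Phi_{[0,1]}$ is the identity. For the $j$-th quarter $I_j$ of $I$, let
$$\Phi_{I_j}(z):=\Phi_I\bigl(p_{j-1}+(p_j-p_{j-1})z\bigr),$$
where the points $p_j$ are formed with $\lambda=\lambda(I)$.

By (G1), the triangles $\Phi_I(T)$ are nested along any descending chain of basic intervals, and they shrink to a point. Let $\beta(t)$ be this point for a chain shrinking to $t$. Adjacent quarters share an end of their bases, and the first and last quarters retain the ends of the parent's base. So the definition does not depend on the chain, and
$$\beta(I)\subseteq\Phi_I(T),\qquad\beta(\min I)=\Phi_I(0),\qquad\beta(\max I)=\Phi_I(1).$$

*The estimate.* We write $\asymp$ for equality up to absolute positive factors. The diameter $\ell(I)$ of $\Phi_I(T)$ is the product of the numbers $\lambda(I')$ over all basic $I'\supsetneq I$. For $t\in I$ we have $|H(\min I')-H(t)|\le|I'|/10$, and these errors have a bounded sum. Hence
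$$\ell(I)\asymp|I|^{H(t)}\quad\text{for all }t\in I.\tag{5}$$

Let $x<y$, and let $I$ be the smallest basic interval containing both. If they lie in quarters of $I$ that are not successive, then $y-x\asymp|I|$, and $|\beta(y)-\beta(x)|\asymp\ell(I)$ by (G2). The required estimate follows from (5).

Otherwise they lie in successive quarters with a common end $z$, and $x<z<y$. Let $I''$ be the smallest basic interval that has right end $z$ and contains $x$. Then $x$ is not in the last quarter of $I''$, so $z-x\asymp|I''|$. By (G2) and (5),
$$|\beta(z)-\beta(x)|\asymp\ell(I'')\asymp(z-x)^{H(z)}.$$
In the same way $|\beta(y)-\beta(z)|\asymp(y-z)^{H(z)}$. By (G3) and the triangle inequality,
$$|\beta(y)-\beta(x)|\asymp(z-x)^{H(z)}+(y-z)^{H(z)}\asymp(y-x)^{H(z)}\asymp(y-x)^{H(x)}.$$
The last step holds because $|H(z)-H(x)|\le y-x$ and $h^h\asymp1$ for $0<h\le1$. The upper estimate also shows that $\beta$ is continuous. □
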